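# SUTRA: Space Bounds for Temporal Betweenness Centrality Approximation in Edge Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the memory needed to approximate the temporal betweenness of all $n$ nodes within additive error $\varepsilon$, for strict paths, when the $M$ temporal edges are read in time order. We present SUTRA, a one-pass algorithm whose memory depends only logarithmically on $M$. It uses $\tilde O(n/\varepsilon^2)$ bits for prefix-foremost paths. Given an upper bound $\rho$ on the average temporal path length, it uses $\tilde O(n\rho/\varepsilon^2)$ bits for shortest and shortest-foremost paths. We prove that both bounds are optimal up to a $\mathrm{polylog}(n)$ factor on directed graphs, for $n^{-1/2}\le\varepsilon\le 1/5120$ and $9\le\rho\le n/2$. The $\Omega(n\rho/\varepsilon^2)$ bound uses streams of length $n^{O(1+1/(\rho\varepsilon^2))}$, which is polynomial when $\rho\ge\varepsilon^{-2}$. Three passes remove the factor $\rho$. For foremost and fastest paths, error $1/10$ in $p$ passes requires $\Omega(M/p)$ bits on directed graphs whenever $4n\le M\le 2^{c\sqrt n}$, for a constant $c>0$. All the lower bounds are unconditional.

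## 1 Introduction

Betweenness centrality ranks the nodes of a network by how often they lie on optimal paths. In a static graph it is computed by Brandes' algorithm [3]. In a temporal graph every edge carries a time label, paths must respect time, and a path can be optimal in several ways. Buß et al. [5] showed that the shortest, shortest-foremost and strict prefix-foremost variants can be computed in polynomial time, while the foremost and fastest ones are #P-hard. Exact computation is expensive even in the tractable cases, which led to the sampling algorithms ONBRA [21] and MANTRA [8].

Memory is a main concern in [8], where ONBRA exhausts a terabyte on several data sets and MANTRA needs space linear in the input. The input, however, is a log of interactions. It is produced in time order, and it keeps growing even when the set of nodes is fixed. We ask whether this log has to be stored at all, and if not, how much must be remembered. The answer turns out to depend on the average temporal path length $\rho$. This quantity enters MANTRA's sample size only through a logarithm, but it enters one-pass memory linearly.

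**Contributions.** We give space bounds for all five optimality criteria of [5], for strict paths and time-ordered streams.

1. We introduce SUTRA (*Streaming Uniform TempoRal pAth sampling*). In one pass it uses $\tilde O(n/\varepsilon^2)$ bits for prefix-foremost paths. Given a bound $\rho$, it uses $\tilde O(n\rho/\varepsilon^2)$ bits for shortest and shortest-foremost paths (Theorem 1).
2. We prove matching one-pass lower bounds, $\Omega(n/\varepsilon^2)$ and $\Omega(n\rho/\varepsilon^2)$, for $n^{-1/2}\le\varepsilon\le1/5120$ and $9\le\rho\le n/2$ (Proposition 1 and Theorem 3). The second is our main technical result. It holds on streams of polynomial length when $\rho\ge\varepsilon^{-2}$, and uses longer streams otherwise.
3. For shortest and shortest-foremost paths, three passes and $\tilde O(n/\varepsilon^2)$ bits always suffice. Two passes suffice when a bound $\rho\le\sqrt n$ is given (Theorem 2).
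4. For prefix-foremost paths, $p$ passes still need $\Omega(n/(p\varepsilon^2))$ bits, when $\varepsilon$ is small and $n\ge C\varepsilon^{-2}\log(1/\varepsilon)$ for a constant $C$ (Theorem 4).
5. For foremost and fastest paths, error $1/10$ in $p$ passes needs $\Omega(M/p)$ bits when $4n\le M\le2^{c\sqrt n}$, even with unlimited computation time (Theorem 5).

The algorithms apply to directed and undirected graphs. The lower bounds use directed graphs.

## 2 Related Work

We limit the discussion to temporal betweenness and to the streaming techniques that we use. Buß et al. [5] classified the exact problems. Santoro and Sarpe [21] gave the first sampling algorithm. Cruciani [8] extended it to three criteria and bounded its sample size in terms of $\rho$. Brunelli et al. [4] compute the shortest and shortest-foremost scores exactly in $O(nM)$ time and $O(n+M)$ words. All of these algorithms keep the edges in memory and follow a forward search with a backward accumulation. Enright et al. [10] studied the hardness and approximability of counting temporal paths. We are not aware of earlier streaming space bounds for temporal betweenness.

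Wu et al. [24] compute optimal temporal distances by scanning time-sorted edges. Such scans also yield approximate neighbourhood functions [7] and walk-based centralities [19]. The order of the stream matters: in arbitrary order, directed reachability already needs $\Omega(n^2)$ bits in one pass [11].

Our estimator samples one optimal path per pair, as Riondato and Kornaropoulos [20] do for static graphs. Our sampler combines reservoir sampling [22] with randomized rounding in the style of Morris [17]. Recovering a path from checkpoints goes back to Hirschberg [13] and Griewank [12], and the use of Nisan's generator [18] in streams to Indyk [14].

Our one-pass lower bounds use the reconstruction attack of Dinur and Nissim [9], which Liberty et al. [16] applied to sketching. Running many time-separated paths through the same nodes is an idea from lower bounds for temporal spanners [1, 2]. We add a second mechanism, in which path counts separate sources that hop counts cannot.

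## 3 Preliminaries

**Temporal Graphs and Paths.** A temporal graph $\mathcal G=(V,\mathcal E)$ has $n$ nodes and a set of directed temporal edges $(u,v,t)$. An undirected edge is a pair of opposite edges. A *temporal walk* is a sequence of consecutive edges with strictly increasing labels. It is a *temporal path* if it repeats no node. A temporal path from $s$ to $z$ is:

- *shortest* (sh) if it has the fewest edges;
- *foremost* (fm) if its last label is minimum;
- *fastest* (fa) if the difference between its last and first labels is minimum;
- *shortest-foremost* (sfm) if it has the fewest edges among the foremost paths;
- *prefix-foremost* (pfm) if each of its prefixes is foremost.

**Temporal Betweenness Centrality.** For a criterion $(\star)$, let $\sigma_{sz}$ be the number of $(\star)$-optimal paths from $s$ to $z$. Let $\sigma_{sz}(v)$ be the number of those having $v$ as an internal node. With the convention $0/0=0$, set
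$$b^{(\star)}_v=\frac1{n(n-1)}\sum_{s\ne z}\frac{\sigma_{sz}(v)}{\sigma_{sz}},\qquad \rho^{(\star)}=\sum_{v\in V}b^{(\star)}_v .$$
As noted in [8], $\rho^{(\star)}$ is the average number of internal nodes of an optimal path, where unreachable pairs count as zero. An *$\varepsilon$-approximation* is a vector $\tilde b$ with $|\tilde b_v-b^{(\star)}_v|\le\varepsilon$ for every $v$.

**Edge Streams.** A pass presents each temporal edge once, in non-decreasing order of labels. The algorithm knows $n$ and a bound $M\ge4$ on the number of edges. Labels have $O(\log M)$ bits. Algorithms are randomized and must succeed with probability at least $2/3$. Taking medians of a constant number of independent runs reduces the failure probability to any constant. The notation $\tilde O$ hides factors polylogarithmic in $nM/\varepsilon$.

**Known Tools.** We use three published results.

**Fact 1** ([18]). *For all $S,R,\eta$ there is a generator that stretches a seed of $O((S+\log(R/\eta))\log R)$ bits to $R$ bits, in space linear in the seed length. It changes the acceptance probability of any read-once branching program of width $2^S$ by at most $\eta$.*

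**Fact 2** ([15]). *Deciding whether two subsets of $[N]$ intersect requires $\Omega(N)$ bits of bounded-error randomized communication.*

**Fact 3** (the 2-SUM bound of [23]; see also [6]). *There is $\delta_0>0$ such that the following holds for all large $k$ and $L$. Let Alice hold $X_1,\dots,X_k\subseteq[L]$ and Bob hold $Y_1,\dots,Y_k\subseteq[L]$. Estimating $|\{i:X_i\cap Y_i=\emptyset\}|$ within $\pm\sqrt k$, with probability $1-\delta_0$ on every input, requires $\Omega(kL)$ bits of communication.*

## 4 SUTRA: Temporal Betweenness Centrality Approximation through Streaming

We describe the algorithms here. All proofs are in Appendix A.

### 4.1 Temporal Path Sampler

Fix a pair $(s,z)$ and an accuracy $\gamma\in(0,1)$. Each node $v$ holds a hop count $d_v$, a weight $w_v$ that estimates its number of optimal paths, and one sampled path $P_v$. Two copies are kept, so that edges with equal labels are never chained.

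Exact path counts can be too long to store, so we round them. Let $b=\lceil\log_2(8n/\gamma^2)\rceil$, and let $F$ be the set of integers $m2^e$ with $0\le m<2^{b+1}$ and $e\ge0$. The function $\mathrm{Round}(y)$ returns $y$ if $y\in F$. Otherwise it returns one of the two neighbours of $y$ in $F$, at random, with expectation $y$.

```
Algorithm 1: PathSampler(s, z, ⋆), for ⋆ in {sh, sfm, pfm}

Every node has a working and a committed copy of (d, w, P).
Both start as (0, 1, empty path) at s and as (∞, 0, ⊥) elsewhere.
for each label t, in increasing order:
    for each edge e = (u, v, t):
        (d', w', P') := committed copy of u;  if d' = ∞, skip e
        if ⋆ = pfm:
            if the committed d of v is finite, skip e
            d' := 0
        // below, (d_v, w_v, P_v) is the working copy of v
        if d' + 1 < d_v:                              // reset
            (d_v, w_v, P_v) := (d' + 1, w', P'e)
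        else if d' + 1 = d_v:                         // merge
            y := w_v + w'
            with probability w'/y:  P_v := P'e        // swap
            w_v := Round(y)
    copy every working triple to its committed copy
    if ⋆ = sfm and d_z < ∞, stop
return P_z
```

If a weight ever exceeds $2M^{n+1}/\gamma$, the sampler aborts and returns $\bot$.

**Lemma 1.** *Algorithm 1 returns either $\bot$ or a $(\star)$-optimal path from $s$ to $z$. If such a path exists, the output is within total variation distance $\gamma$ of a uniformly random one. Each weight occupies $O(\log(n/\gamma)+\log\log M)$ bits.*

### 4.2 The One-Pass Algorithm

For pfm, SUTRA runs $O(\varepsilon^{-2}\log n)$ samplers on independent uniform pairs. It reports the fraction of returned paths that contain each node internally.

For sh and sfm, long paths are expensive to store. They are also rare, so fewer samples are needed for them. Let $\rho\ge\rho^{(\star)}$ be given, and let $\lambda=1+\lfloor\log_2n\rfloor$. For each integer $j\ge0$ with $2^j\le\min\{n,4\rho/\varepsilon\}$, set
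$$\mu_j=\min\{1,\rho/2^j\},\qquad k_j=\lceil30\lambda\mu_j\varepsilon^{-2}\ln(6n)\rceil .$$

*Level $j$* runs $k_j$ samplers with $\gamma=\varepsilon/(4\lambda)$ on independent uniform pairs. These samplers maintain all hop counts and weights, but store a path only if it has at most $2^{j+1}$ edges. If the returned path has a number of internal nodes in $[2^j,2^{j+1})$, it adds $1/k_j$ to $\tilde b_v$ for each internal node $v$.

**Theorem 1.** *Let $0<\varepsilon<1$ and $\omega=\log(n/\varepsilon)+\log\log M$. In one pass SUTRA computes an $\varepsilon$-approximation using*

- *$O(\varepsilon^{-2}n\,\omega\log n+n\log M)$ bits for pfm;*
- *$O(\varepsilon^{-2}n\rho\,\omega\log^3n+n\log M)$ bits for sh and sfm, given $\rho\ge\rho^{(\star)}$.*

### 4.3 Additional Passes

For sh and sfm, a run of the sampler grows a tree rooted at $s$. Every reset or swap creates a tree node, whose parent is the tree node representing $P'$. A tree node is *live* while some working or committed copy points to it. Thus at most $2n$ tree nodes are live at any time. The whole tree is also small, however long the stream is.

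**Lemma 2.** *For sh and sfm, the expected number of tree nodes of depth between $1$ and $h$ is at most $nh(1+2h\ln M)$.*

Extra passes let us recover one branch without storing the tree.

**Lemma 3.** *Consider a replayable deterministic process that grows a rooted tree, attaching each new node to a live node. New nodes start live, at most $2n$ nodes are live at a time, and a node that stops being live never returns. The process creates $N$ nodes and finally names a live node of depth at most $n$. For all integers $p\ge2$ and $K\ge1$, the path from the root to the named node can be found in $p$ replays with $O(n+K+N/K^{p-1})$ additional words.*

**Theorem 2.** *For sh and sfm, an $\varepsilon$-approximation can be computed*

- *in two passes with $\tilde O((n+\rho\sqrt n)/\varepsilon^2)$ bits, given $\rho\ge\rho^{(\star)}$;*
- *in three passes with $\tilde O(n/\varepsilon^2)$ bits, with no assumption on $\rho^{(\star)}$.*

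## 5 Space Lower Bounds

### 5.1 One Pass

The one-pass bounds rest on a version of the reconstruction argument of [9].

**Lemma 4.** *Suppose that a randomized $S$-bit summary of $X\in\{0,1\}^{N\times k}$ has the following property. For every $X$, row $i$ and set $T\subseteq[k]$, it yields an estimate of $\sum_{s\in T}X[i,s]$ within $\pm\sqrt k/20$ with probability at least $499/500$. Then $S\ge0.3Nk$.*

**Source and target groups.** The constructions in Sections 5.1 and 5.2 share a frame, defined for $k\le n/4$.

- There are $k$ *source groups* of size $A=\lfloor n/(4k)\rfloor$. Group $s$ consists of a hub $a_s$ and of leaves, each with one edge to $a_s$ at the start of the stream.
- There is one *target group* of size $B=\lfloor n/4\rfloor$. It consists of a hub $z$ and of leaves, each with one edge from $z$ at the end of the stream.

Unused nodes are isolated. Note that $n(n-1)/(AB)\le64k$.

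For a node $u$ and a set $T\subseteq[k]$, the *query* $(u,T)$ is the following suffix of the stream, with increasing labels. First come the edges $a_s\to z$ for $s\notin T$, then the edge $u\to z$, and then the edges from $z$ to its leaves. The query forces the sources in $T$ through $u$ and gives all the other sources a shortcut.

**Proposition 1.** *Let $n^{-1/2}\le\varepsilon\le1/5120$. For each of sh, sfm and pfm, a one-pass $\varepsilon$-approximation requires $\Omega(n/\varepsilon^2)$ bits. This holds already on directed graphs with $O(n^2)$ edges and $\rho^{(\star)}\le3$.*

For sh and sfm we gain a further factor $\rho$.

**Theorem 3.** *There is a constant $C$ such that the following holds. Let $n^{-1/2}\le\varepsilon\le1/5120$, let $9\le\rho\le n/2$, and let $r\ge1$ be an integer. For sh and for sfm, a one-pass $\varepsilon$-approximation on directed graphs with at most $n^{Cr}$ edges and $\rho^{(\star)}\le\rho$ requires*
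$$\Omega\big(n\rho\cdot\min\{r\rho,\ \varepsilon^{-2}\}\big)\ \text{bits}.$$

Taking $r=\lceil1/(\rho\varepsilon^2)\rceil$ gives $\Omega(n\rho/\varepsilon^2)$. On these streams $\log M=O(\varepsilon^{-2}\log n)$, so Theorem 1 uses $O(n\rho\varepsilon^{-2}\log^4n)$ bits. The two bounds therefore match up to a factor $O(\log^4n)$.

To prove Theorem 3 we must store $\Theta(n/\varepsilon^2)$ independent paths of length $\Theta(\rho)$ on only $n$ nodes. A source can wait at a shared node and continue along any later path, so the stored paths tend to mix. We keep them apart in two ways. Paths to different terminals are separated by hop count. Paths from different sources to the same terminal are separated by multiplicity.

**The track.** Fix positive integers $h$, $q\le h$ and $\beta$. Set $k=q\beta$ and $W=160(3h+1)k$. A *track* has the following nodes, at most $8h$ in total:

- an entry chain $c_1,\dots,c_h$;
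- junctions $j_1,\dots,j_h$, with $j_0=c_h$;
- markers $m_{l,0}$ and $m_{l,1}$ for $l\in[h]$;
- two exit chains $p_0,\dots,p_q$ and $y_1,\dots,y_q$;
- terminals $u_1,\dots,u_h$.

It encodes bits $X[w,l,s]$ for $w,l\in[h]$ and $s\in[k]$. Its edges are emitted in the order below, each with a fresh, larger label.

```
for w = 1..h:                                        // wave w
    for i = 1..q:                                    // block i
        for s = (i−1)β+1 .. iβ:                      // lane s
            a_s → c_w → c_{w+1} → … → c_h
            for l = 1..h:  j_{l−1} → m_{l, X[w,l,s]} → j_l
            W^{iβ−s} edges  j_h → p_0
        p_0 → p_1 → … → p_i → y_i
    for i = 1..q−1:  W^β edges  y_i → y_{i+1}
    y_q → u_w
```

**Lemma 5.** *For all $w,l,s$, the fraction of shortest temporal paths from $a_s$ to $u_w$ that contain $m_{l,1}$ is within $1/(40k)$ of $X[w,l,s]$.*

### 5.2 Prefix-Foremost Paths in Several Passes

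A *$d$-doubler* from $x$ to $y$ is a chain of $d$ directed diamonds whose $2d$ layers of edges have consecutive labels. It has $3d$ nodes besides $x$, and it contains $2^d$ temporal paths from $x$ to $y$. Doublers let us show that extra passes give pfm at most a proportional saving.

**Theorem 4.** *There are constants $\varepsilon_0,C>0$ such that the following holds for $\varepsilon\le\varepsilon_0$ and $n\ge C\varepsilon^{-2}\log(1/\varepsilon)$. A $p$-pass $\varepsilon$-approximation for pfm, on directed graphs with $O(n^2)$ edges, requires $\Omega(n/(p\varepsilon^2))$ bits.*

### 5.3 Foremost and Fastest Paths

For these two criteria, the rule that a path repeats no node lets distant parts of the stream constrain each other. As a result, essentially the whole stream must be stored.

**Theorem 5.** *There is a constant $c>0$ such that the following holds for $4n\le M\le2^{c\sqrt n}$. A $p$-pass $\frac1{10}$-approximation for fm or for fa, on directed graphs with $n$ nodes and at most $M$ edges, requires $\Omega(M/p)$ bits.*

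## 6 Conclusions

In a time-ordered stream, the five criteria of [5] fall into three classes. Within the parameter ranges stated above, and up to logarithmic factors, one pass costs $n/\varepsilon^2$ bits for pfm, $n\rho/\varepsilon^2$ bits for sh and sfm, and $M$ bits for fm and fa. Three passes bring sh and sfm down to $\tilde O(n/\varepsilon^2)$. Our results are theoretical, and we have not evaluated SUTRA experimentally.

Three questions remain open:

- For sh and sfm on streams of polynomial length, our one-pass bounds leave a gap when $1\ll\rho\ll\varepsilon^{-2}$.
- We do not know whether the dependence on $\varepsilon$ in Theorem 2 is optimal.
- We have no matching lower bounds for undirected graphs.

# Appendix

## A Missing Proofs

### Proof of Lemma 1

We ignore aborts until the last step. The hop counts are deterministic, and hence so is the choice between reset, merge and skip. Attach to each triple a set $\Gamma_v$ of walks. Initially $\Gamma_s$ contains the empty path and the other sets are empty. A reset sets $\Gamma_v=\Gamma'e$, where $\Gamma'$ is the committed set of $u$. A merge adds $\Gamma'e$ to $\Gamma_v$. This union is disjoint, because the edge $e$ is new.

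*The sets are correct.* For sh and sfm, we claim that after label $t$ the set $\Gamma_v$ consists of the minimum-hop walks from $s$ to $v$ with labels at most $t$. Suppose such a walk ends with $(u,v,t')$. Its prefix is a minimum-hop walk to $u$ among those with labels below $t'$, since otherwise it could be shortened. Conversely, extending any such prefix by $(u,v,t')$ gives a walk of the same length. The claim follows by induction on $t$.

Minimum-hop walks are paths, because a loop can be cut out. So the final $\Gamma_z$ is the set of sh paths. If we stop at the first arrival at $z$, it is the set of sfm paths.

For pfm, an edge is used exactly when its tail was reached at an earlier label and its head was not. The sets $\Gamma_v$ thus consist of the paths that enter every node at its earliest arrival time. These are the pfm paths.

*An identity.* Always $P_v\in\Gamma_v$ when $v$ has been reached. We claim that
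$$\mathbf E\big[w_v\mathbf 1\{P_v=\pi\}\big]=1\quad\text{for every }\pi\in\Gamma_v. \tag{1}$$
A reset preserves (1). In a merge the rounding is unbiased and independent of the swap. So the conditional expectation of the new value of $w_v\mathbf 1\{P_v=\pi\}$ is $w_v\mathbf 1\{P_v=\pi\}+w'\mathbf 1\{P'e=\pi\}$. This preserves (1) as well. In particular $\mathbf E[w_v]=|\Gamma_v|$.

*Concentration.* Call a reset at $v$, together with the merges that follow it, a *phase*. For sh and sfm, its *rank* is $d_v$. For pfm, its rank is the position of the arrival time of $v$ among all distinct first-arrival times. Ranks are at most $n$. The input weights of a phase come from phases of smaller rank, or from $s$, which has rank $0$.

Condition on the coins of all phases of smaller rank. This fixes the inputs $x_1,x_2,\dots$ of the phase. Let $S_i=x_1+\dots+x_i$, and let $V_i$ be the weight after input $i$. Then $V_i-S_i$ is a martingale.

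Suppose that $y=V_{i-1}+x_i$ is not in $F$, and let $y^-<y<y^+$ be its neighbours in $F$. Then $y-y^-\le x_i$ because $V_{i-1}\in F$, and $y^+-y^-\le2^{-b}y$. The rounding has variance $(y-y^-)(y^+-y)\le2^{-b}x_iy$. Since $\mathbf E[V_{i-1}+x_i]=S_i$, summing over the inputs gives $\mathbf E[V_i^2]\le(1+2^{-b})S_i^2$.

Now remove the conditioning. Minkowski's inequality and induction on the rank give $\mathbf E[w_v^2]\le(1+2^{-b})^n|\Gamma_v|^2$. Therefore
$$\mathbf E\big|w_z/|\Gamma_z|-1\big|\le\sqrt{2n2^{-b}}\le\gamma/2 .$$
For any $\mathcal A\subseteq\Gamma_z$, identity (1) now yields
$$\Big|\Pr[P_z\in\mathcal A]-\frac{|\mathcal A|}{|\Gamma_z|}\Big|=\Big|\mathbf E\Big[\Big(1-\frac{w_z}{|\Gamma_z|}\Big)\mathbf 1\{P_z\in\mathcal A\}\Big]\Big|\le\frac\gamma2 .$$

*Aborts.* At most $M$ weights are computed, each with expectation at most $M^n$. By Markov's inequality, the sampler aborts with probability at most $\gamma/2$. A weight below the abort threshold has a mantissa of $b+1$ bits and an exponent of $O(\log(n\log M+\log(1/\gamma)))$ bits. ∎

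### Proof of Theorem 1

All samplers share a scratch area of $O(n\log M+\log(1/\gamma))$ bits for exact arithmetic and for the current label.

For pfm, a committed path never changes once it is defined. So $P_v$ can be stored as a pointer to its predecessor, and a sampler needs $O(n\omega)$ bits. Take $\gamma=\varepsilon/2$. Lemma 1, Hoeffding's inequality and a union bound over the nodes give the claim.

For sh and sfm, all optimal paths of a pair have the same number $\ell$ of internal nodes. By Markov's inequality, the fraction of pairs with $\ell\in[2^j,2^{j+1})$ is at most $\mu_j$. Likewise, the pairs with $\ell\ge1$ that belong to no level form a fraction at most $\varepsilon/4$. There are at most $\lambda$ levels, so Lemma 1 gives
$$\big|\mathbf E[\tilde b_v]-b^{(\star)}_v\big|\le\varepsilon/4+\lambda\gamma=\varepsilon/2 .$$

The estimate $\tilde b_v$ is a sum of independent terms. Its variance is at most $\sum_j\mu_j/k_j\le\varepsilon^2/(30\ln 6n)$. Every level has $\mu_j\ge\varepsilon/4$, so each term is at most $4\varepsilon/(30\ln6n)$. By Bernstein's inequality, a deviation above $\varepsilon/2$ has probability at most $2(6n)^{-9/4}$. A union bound over the nodes gives failure probability at most $1/30$.

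A level-$j$ sampler stores only the nodes of its paths, so it uses $O(n2^j\omega)$ bits. Since $k_j2^j=O(\rho\varepsilon^{-2}\log^2n)$, summing over the levels gives the stated bound. ∎

### Proof of Lemma 2

The hop count of a node decreases at every reset. Hence there are at most $nh$ phases of rank at most $h$.

In a merge the new weight $w^{\rm new}$ satisfies $w_v\le w^{\rm new}\le2y$, and its conditional mean is $w_v+w'$. Therefore, conditionally on the past,
$$\mathbf E[\ln w^{\rm new}-\ln w_v]\ge\mathbf E\Big[\frac{w^{\rm new}-w_v}{w^{\rm new}}\Big]\ge\frac{w'}{2y}.$$
The right-hand side is half the probability of a swap.

The first weight of a phase is at least $1$. Its last weight has expectation $|\Gamma_v|\le M^h$. By Jensen's inequality, the phase has at most $2h\ln M$ swaps in expectation. It also has one reset. ∎

### Proof of Lemma 3

A *task* consists of a time interval $(t_0,t_1]$, a root $a$ live at $t_0$, and an endpoint live at $t_1$. Its *load* is the set of nodes created in the interval whose parent is $a$ or is itself in the load. We require the endpoint to be $a$ or to lie in the load.

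Initially there is one task, covering the whole run, with load at most $N$. Its endpoint is revealed at the end of the first replay.

*Refining a task.* We show how one replay splits a task into tasks of load at most $K'$. At time $t_0$, open a *group* whose root and only member is $a$. A new node joins the group of its parent, if the parent has one. As soon as $K'$ nodes have joined a group, close it as follows.

- Append to a table the group's root, its opening time, its closing time, and the table index of its predecessor group.
- Open one new group for each live member. That member is the new group's root, and the closed group is its predecessor.

We keep an open group only while it has a live member. Open groups therefore take $O(n)$ words. The table has at most $(\text{load})/K'$ entries.

At time $t_1$ the endpoint belongs to an open group. Following predecessors from that group gives a chain of groups with consecutive time intervals. Each group in the chain defines a task. Its endpoint is the root of the next group, or the original endpoint for the last group. Its load is exactly the set of nodes that joined the group, so it has size at most $K'$.

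The paths of these tasks concatenate to the path of the original task. We discard the tasks whose root equals their endpoint, and we erase the table.

*The replays.* Each remaining task contains an edge of the final path, so at most $n$ tasks remain overall. Their intervals are disjoint, so a single replay refines all of them in turn.

In replay $i<p$ we use $K'=K^{p-i}$. The table has at most $N/K^{p-1}$ entries in the first replay and at most $K$ entries in later ones. In replay $p$ we store the load of the current task, which has size at most $K$, and read off its path. ∎

### Proof of Theorem 2

We use the estimator of Section 4.2, with $\rho=n$ in the three-pass case. Its analysis needs only three properties:

- the samplers are independent;
- each returns an optimal path or $\bot$;
- for each $v$, the probability that $v$ is internal to the returned path is correct within $\gamma$.

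*Making a sampler replayable.* Run Algorithm 1 with accuracy $\gamma/3$. Round the bias of each of its at most $2M$ coins to $O(\log(M/\gamma))$ bits. This changes the run with probability at most $\gamma/(3M)$.

Fix the stream and the pair. Let $N\le M$ count the tree nodes of depth between $1$ and $h=2^{j+1}$. Each of the events "$v$ is internal to the output" and "$N\ge i$" is decided by a read-once branching program over the random bits. Its state has $\tilde O(n)$ bits: the weights, one flag per stored triple, a counter, and the bits of the current coin.

By Fact 1 with $\eta=\gamma/(3M)$, we can draw the random bits from a stored seed of $\tilde O(n)$ bits. Each sampler gets an independent seed. The three properties above still hold. Also $\mathbf E[N]=\sum_{i\le M}\Pr[N\ge i]$ changes by at most $1$. Hence $\mathbf E[N]=\tilde O(nh^2)$ by Lemma 2.

*Recovering the paths.* The sampler now stores identifiers of tree nodes in place of paths, and it ignores tree nodes deeper than $h$. We apply Lemma 3.

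- For $p=2$, take $K=\lceil h\sqrt n\rceil$. The expected space is $\tilde O(n+h\sqrt n)$ per sampler. Since $k_j=\tilde O(\varepsilon^{-2}\min\{1,\rho/2^j\})$, the total is $\tilde O((n+\rho\sqrt n)/\varepsilon^2)$.
- For $p=3$, take $K=n$. Since $h\le2n$, the expected space is $\tilde O(n)$ per sampler.

We stop if the total space exceeds ten times its expected bound. The failure probability is at most $1/10+1/30<1/3$. ∎

### Proof of Lemma 4

Let $X$ be uniformly random, and fix a row $x$. Call a set $T$ *good for* a vector if its estimate is within $\sqrt k/20$ of that vector's sum over $T$. By Markov's inequality, with probability at least $9/10$ at least $49/50$ of all sets are good for $x$. The decoder outputs any $x'\in\{0,1\}^k$ with this property, or an arbitrary vector if there is none.

Assume that the event above holds. For at least $23/25$ of the sets $T$, both $T$ and its complement are good for both $x$ and $x'$. Let $\xi_s=1$ for $s\in T$ and $\xi_s=-1$ otherwise. For these sets, $Z=\sum_s\xi_s(x_s-x'_s)$ satisfies $|Z|\le\sqrt k/5$.

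Let $\Delta$ be the Hamming distance between $x$ and $x'$. Over a uniform $T$ we have $\mathbf E[Z^2]=\Delta$ and $\mathbf E[Z^4]\le3\Delta^2$. If $\Delta>0$, the Paley–Zygmund inequality gives $\Pr[Z^2>\Delta/2]\ge1/12>2/25$. Hence $\Delta\le2k/25$.

The expected fraction of wrongly decoded bits of $X$ is therefore at most $0.08+0.1=0.18$. Fano's inequality and the concavity of the binary entropy $H$ give $S\ge(1-H(0.18))Nk\ge0.3Nk$. ∎

### Proof of Proposition 1

Let $k=\lfloor(5120\varepsilon)^{-2}\rfloor$ and $N=\lfloor n/2\rfloor$. Add terminals $u_1,\dots,u_N$ to the frame. After the source-leaf edges, emit $a_s\to u_i$ whenever $X[i,s]=1$. The summary is the memory of the algorithm at this point. We use a constant number of independent copies, so that each median score is wrong with probability at most $1/1000$.

Let $b_T$ denote the scores after the query $(u_i,T)$. Only pairs going from a source group to the target group depend on $T$. Under each of the three criteria, such a pair uses $u_i$ exactly when $s\in T$ and $X[i,s]=1$. So
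$$b_T(u_i)-b_\emptyset(u_i)=\frac{AB}{n(n-1)}\sum_{s\in T}X[i,s].$$

The decoder completes the stream in both ways, starting from the same summary. With probability at least $499/500$ it obtains the sum within $128\varepsilon k\le\sqrt k/40$. Lemma 4 gives $\Omega(Nk)=\Omega(n/\varepsilon^2)$ bits. Every path has at most three internal nodes. ∎

### Proof of Lemma 5

Assign levels to the nodes of the track as follows.

| node | $c_w$ | $m_{l,0},m_{l,1}$ | $j_l$ | $p_i$ | $y_i$ | $u_w$ |
|---|---|---|---|---|---|---|
| level | $w$ | $h+2l-1$ | $h+2l$ | $3h+1+i$ | $3h+2+i$ | $3h+q+3$ |

Every edge inside the track raises the level by exactly one. A path from $a_s$ to $u_w$ ends with the last edge of wave $w$. It therefore enters the track in some wave $w'\le w$, at level $w'$. The shortest paths are exactly those with $w'=w$. They use only edges of wave $w$, from lane $s$ onward.

*Paths after $j_h$.* Consider the continuations from $j_h$ to $u_w$ whose first edge lies in lane $s'$, which belongs to block $i$. The first edge can be chosen in $W^{i\beta-s'}$ ways.

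The path then leaves the $p$-chain through $p_{i'}\to y_{i'}$ at the end of some block $i'\ge i$. Its passage along the $p$-chain is determined by the number of hops completed after each of the blocks $i,\dots,i'-1$. So there are at most $(q+1)^{i'-i}$ passages, and exactly one when $i'=i$. Finally, there are $W^{\beta(q-i')}$ ways to traverse the $y$-chain.

Since $W\ge2(q+1)$, summing over $i'$ shows that the number of continuations lies in $[W^{k-s'},\,2W^{k-s'}]$.

*Paths before $j_h$.* The path makes at most $3h$ hops from $c_w$ to $j_h$. Each lane contains at most one edge leaving each of these levels. So a prefix that reaches $j_h$ by lane $s'$ is determined by the number of hops completed after each of the lanes $s,\dots,s'-1$. There are at most $(3h+1)^{s'-s}$ such prefixes.

For $s'=s$ there is exactly one prefix. It follows lane $s$, so it contains $m_{l,1}$ if and only if $X[w,l,s]=1$.

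*Comparison.* At least $W^{k-s}$ shortest paths leave $j_h$ in lane $s$. The number that leave it in a later lane, divided by $W^{k-s}$, is at most
$$2\sum_{i\ge1}\Big(\frac{3h+1}{W}\Big)^i\le\frac{4(3h+1)}W=\frac1{40k}.\qquad∎$$

### Proof of Theorem 3

Set
$$h=\lfloor\rho/9\rfloor,\quad k_0=\min\{rh,\lfloor(5120\varepsilon)^{-2}\rfloor\},\quad q=\min\{h,k_0\},\quad \beta=\lfloor k_0/q\rfloor,\quad k=q\beta .$$
Then $\beta\le r$ and $k_0/2\le k\le k_0\le n/4$.

Add $R=\lfloor n/(16h)\rfloor\ge n/(32h)$ node-disjoint tracks to the frame. They share the source hubs and are emitted one after another. Together they encode a matrix $X$ with $k$ columns and $Rh^2$ rows, one row for each triple (track, $w$, $l$). As in Proposition 1, the summary is the memory of a constant number of copies of the algorithm after these edges.

*The instance is admissible.* After any query, every temporal path has at most $3h+q+5\le9h\le\rho$ internal nodes. Since $W=n^{O(1)}$ and $\beta\le r$, the stream has length $n^{O(r)}$.

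*Decoding.* Fix a track, a wave $w$ and an index $l$. Let $b_T$ denote the scores after the query $(u_w,T)$ on that track. Only pairs going from a source group to the target group depend on $T$. Consider such a pair, starting in group $s$.

- If $s\notin T$, the unique sh path and the unique sfm path use the shortcut $a_s\to z$.
- If $s\in T$, every path uses the edge $u_w\to z$, and all paths have the same arrival time. Under both criteria, the optimal paths are the extensions of the shortest paths from $a_s$ to $u_w$.

Let $f_s$ be the fraction in Lemma 5. Then
$$b_T(m_{l,1})-b_\emptyset(m_{l,1})=\frac{AB}{n(n-1)}\sum_{s\in T}f_s .$$
With probability at least $499/500$, the decoder therefore obtains $\sum_{s\in T}X[w,l,s]$ within $128\varepsilon k+1/40\le\sqrt k/20$. Lemma 4 gives
$$\Omega(Rh^2k)=\Omega(nhk)=\Omega\big(n\rho\min\{r\rho,\varepsilon^{-2}\}\big)\ \text{bits}.\qquad∎$$

### Proof of Theorem 4

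Let $k=\lfloor(128\varepsilon)^{-2}\rfloor$, $L=\lfloor n/4\rfloor$ and $d=\lceil2\log_2k\rceil$. Take an instance of Fact 3. Add to the frame the item nodes $1,\dots,L$, the nodes $g_1,\dots,g_k$ and $w_0,\dots,w_k$, and a node $v$. The stream is as follows.

1. At label 1, the source-leaf edges.
2. At label 2, for each $i\in[k]$: the edge $a_i\to v$, the edges $a_i\to l$ for $l\in X_i$, and the edges $a_i\to w_{i'}$ for $i'\in[k]\setminus\{i\}$.
3. At label 3, the edges $l\to g_i$ for $l\in Y_i$.
4. A $d$-doubler from $v$ to $w_0$, and a $2d$-doubler from $g_i$ to $w_i$ for each $i\in[k]$.
5. At one common later label, the edges $w_i\to z$ for $0\le i\le k$. Then the target-leaf edges.

The doublers use $O(k\log k)$ nodes, which is at most $n/4$ when $C$ is large enough. Alice generates steps 1–2 and Bob generates steps 3–5.

Consider the pfm paths from $a_i$. Each $w_{i'}$ with $i'\in[k]\setminus\{i\}$ has exactly one, namely the direct edge. The node $w_0$ has $2^d$. The node $w_i$ has $|X_i\cap Y_i|\,4^d$. So the fraction of pfm paths from $a_i$ to $z$ that contain $v$ is
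$$f_i=\frac{2^d}{k-1+2^d+|X_i\cap Y_i|\,4^d}.$$
Since $2^d\ge k^2$, this is within $1/k$ of $\mathbf 1\{X_i\cap Y_i=\emptyset\}$.

The only other pairs that use $v$ go from a source group to one of the other $3d$ nodes of its doubler. Hence
$$n(n-1)\,b^{(\mathrm{pfm})}_v=3dkA+AB\sum_if_i .$$
An $\varepsilon$-approximation thus gives the number of disjoint pairs within $64\varepsilon k+1\le\sqrt k$.

Alice and Bob simulate a $p$-pass algorithm with $S$ bits of memory by exchanging its memory $2p-1$ times. After constant amplification, Fact 3 gives $pS=\Omega(kL)=\Omega(n/\varepsilon^2)$. ∎

### Proof of Theorem 5

Choose $m$ with $M/72<2^m\le M/36$. Alice holds a set $X\subseteq\{0,1\}^m$ and Bob holds a set $Y\subseteq\{0,1\}^m$.

*Alice's gadget.* It has nodes $J_0,\dots,J_m$ and $K_0,\dots,K_m$, and markers $f_{i,b}$ and $g_{i,b}$ for $i\in[m]$ and $b\in\{0,1\}$. Traverse the complete binary tree of depth $m$ depth-first, in lexicographic order. Emit the following edges with increasing labels.

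- On entering a depth-$i$ node whose last bit is $b$, emit $J_{i-1}\to f_{i,b}\to J_i$.
- At a leaf $x\in X$, emit $J_m\to K_m$.
- On leaving a depth-$i$ node whose last bit is $b$, emit $K_i\to g_{i,b}\to K_{i-1}$.

A temporal path from $J_0$ to $K_0$ uses markers $f_{i,\alpha_i}$, the middle edge of some leaf $x\in X$, and markers $g_{i,\beta_i}$. By induction on $i$, it cannot reach $J_i$ before the traversal enters the tree node $\alpha_1\cdots\alpha_i$. So $\alpha\le x$ lexicographically. Reversing time gives $x\le\beta$. Conversely, for every $x\in X$ there is such a path with $\alpha=\beta=x$.

*The stream.* Bob builds the same gadget for $Y$ on new nodes $J'_i$ and $K'_i$, but he reuses Alice's markers:
$$f'_{i,b}=g_{i,1-b},\qquad g'_{i,b}=f_{i,1-b}.$$
Let $Q=(m+5)(8m+4)+7$. The stream consists of, in order:

1. one edge from each source leaf to $J_0$;
2. Alice's gadget;
3. a $Q$-doubler from $K_0$ to $v=J'_0$;
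4. Bob's gadget;
5. one edge from $K'_0$ to each target leaf.

The gadgets and the doubler have $O(m^2)$ nodes, which is at most $n/100$ when $c$ is small enough. The remaining nodes are split evenly between source leaves and target leaves. There are at most $2n+18\cdot2^m\le M$ edges.

All temporal paths from a given source leaf to a given target leaf have the same first and last edges. They are therefore all foremost and all fastest.

*Paths through $v$.* Such a path crosses Alice's gadget with parameters $\alpha\le x\le\beta$, and then Bob's gadget with parameters $\alpha'\le y\le\beta'$. Here $x\in X$ and $y\in Y$. It repeats no marker exactly when $\alpha'=\beta$ and $\beta'=\alpha$. In that case
$$\beta=\alpha'\le y\le\beta'=\alpha\le x\le\beta ,$$
so $x=y$. Hence no leaf-to-leaf path contains $v$ when $X\cap Y=\emptyset$. Otherwise every source leaf has at least $2^Q$ paths through $v$ to every target leaf.

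*Paths avoiding $v$.* Such a path also avoids the interior of the doubler. Between $J_0$ and $K'_0$ it uses at most $8m+4$ nodes, and its edges come from a set of fewer than $2^{m+5}$ edges. So there are at most $2^{Q-7}$ such paths for each pair of leaves.

*Conclusion.* If $X\cap Y\ne\emptyset$, then $b^{(\star)}_v\ge0.99\cdot0.49^2>0.23$. If $X\cap Y=\emptyset$, only pairs with a non-leaf endpoint contribute, so $b^{(\star)}_v\le0.02$. A $\frac1{10}$-approximation distinguishes the two cases. By Fact 2, a $p$-pass algorithm with $S$ bits of memory satisfies $pS=\Omega(2^m)=\Omega(M)$. ∎
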